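\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\Price}{\mathit{Price}}

\title{Bounding Perceived Returns with Endogenous Prices:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof that the moment inequalities of Dickstein and Morales (2018) remain valid in the model of Harris (2021), where prices are endogenous and misperceived, whenever the control function coefficient lies in $[0,1]$. Harris proves this for the two revealed preference inequalities and gives an informal argument for the two odds-based inequalities. I obtain all four from one tangent-line bound. A two-point example shows that the interval $[0,1]$ cannot be enlarged.
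\end{abstract}

\section{Introduction}

This note reproves and completes the robustness theorem in Appendix C of Harris (2021). A researcher who ignores price endogeneity evaluates moment inequalities at an observed index, which differs from the index that governs choices. The theorem says that the true parameters satisfy the inequalities anyway, provided the coefficient $\rho$ on the first stage error is between zero and one. The proof below uses that restriction once: it places the true index between the observed index and their common conditional mean.

The inequalities are due to Dickstein and Morales (2013, 2018), who build on Pakes (2010) and derive them from rational expectations and Jensen's inequality. Porcher, Morales, and Fujiwara (2025) and Dickstein, Jeon, and Morales (2025) obtain related ``bounding'' inequalities by replacing a convex function with a tangent line, a device that I also use. Under rational expectations the error in the observed index has mean zero given the true index, so the linear term of a tangent at the true index averages to zero. With endogenous prices it need not. The observation made here is that this term still has the right sign, because its slope, weighted by the choice probability, is monotone.

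The only earlier proof under endogeneity that I know is that of Harris. He treats the revealed preference pair in seven lemmas and two corollaries. He conditions on the choice, signs the mean of the first stage error in each choice group, shifts the index by a multiple of that mean, and applies Jensen's inequality. For the odds-based pair the last two steps work in opposite directions, and his Lemmas 9 and 11 are expressly left without a full proof. The argument here needs none of these steps. It is a pointwise inequality followed by one expectation, and it is the same for both pairs. Like Harris's proof, it uses the classical shape properties of the normal hazard rate (Sampford, 1953), which I verify in a few lines.

Section \ref{model} states the model and the theorem, and Section \ref{proof} contains the entire proof. Section \ref{examples} shows what fails outside $[0,1]$, and Section \ref{conclusions} sums up. Harris's other claim, that a control function probit consistently estimates perceived returns, rests on Rivers and Vuong (1988). It is independent of the theorem, and Appendix A proves it for completeness.

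\section{Model}\label{model}

Individual subscripts are dropped. The researcher observes a choice $S\in\{0,1\}$, a price, and a row vector of instruments $Z$ that includes the covariates $X$. The agent invests, $S=1$, exactly when the perceived return $\widetilde\pi$ is nonnegative, where
\begin{equation}\label{system}
\begin{aligned}
\Price&=Z\delta+u, & \E[u\mid Z]&=0,\\
\widetilde\pi&=X\theta-\Price+u\rho+\xi,\qquad & \xi\mid Z,u&\sim\mathcal N(0,\sigma^2),\quad\sigma>0.
\end{aligned}
\end{equation}
The term $u\rho+\xi$ combines price misperceptions with the other unobserved parts of perceived returns. The law of $u$ given $Z$ is unrestricted apart from its mean.\footnote{Harris writes $\sigma_\xi$ for $\sigma$. He assumes that $\xi$ is normal given $(X,\Price,u)$ and that these variables determine $Z$, which implies the condition in (\ref{system}). He writes the restriction on $\rho$ both as $\rho/(1-\rho)\ge0$ and as $\rho\in[0,1]$. The theorem covers the closed interval.}

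Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\Pb=1-\Phi$. The observed index, evaluated at the true parameters, is
\[
W=(X\theta-\Price)/\sigma .
\]

\begin{thm}\label{main}
Suppose that (\ref{system}) holds with $\rho\in[0,1]$. Then, almost surely, the revealed preference inequalities
\begin{align}
\E\Big[SW+(1-S)\frac{\phi(W)}{\Pb(W)}\,\Big|\,Z\Big]&\ge0,\label{rp1}\\
\E\Big[-(1-S)W+S\frac{\phi(W)}{\Phi(W)}\,\Big|\,Z\Big]&\ge0\label{rp2}
\end{align}
and the odds-based inequalities
\begin{align}
\E\Big[(1-S)\frac{\Phi(W)}{\Pb(W)}-S\,\Big|\,Z\Big]&\ge0,\label{ob1}\\
\E\Big[S\frac{\Pb(W)}{\Phi(W)}-(1-S)\,\Big|\,Z\Big]&\ge0\label{ob2}
\end{align}
all hold. Thus $(\theta,\sigma)$ belongs to the set of parameters that they define.
\end{thm}

Each integrand is at least $-|W|-1$, so each expectation is well defined. The value $+\infty$ is allowed.

\section{Moment Inequalities and Endogeneity}\label{proof}

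Fix a value of $Z$ and work under the conditional law. Then $a=(X\theta-Z\delta)/\sigma$ is a constant and $W=a-u/\sigma$. The true index is
\[
T=W+u\rho/\sigma=\rho a+(1-\rho)W .
\]
Since $S=0$ exactly when $\xi/\sigma<-T$, and since $\rho\in[0,1]$,
\begin{equation}\label{facts}
\Pr(S=0\mid W)=\Pb(T),\qquad \E W=\E T=a,\qquad T\text{ lies between $a$ and $W$}.
\end{equation}
Nothing else about the model is used.

\subsection{Two Lemmas}

\begin{lem}\label{tangent}
Let $g:\mathbb R\to[0,\infty)$ be convex and differentiable, and suppose that $k=\Pb g'$ is nondecreasing. Then (\ref{facts}) implies
\[
\E[(1-S)g(W)]\ge\E[\Pb(T)g(T)].
\]
\end{lem}

\begin{proof}
We have, pointwise,
\begin{align*}
\Pb(T)g(W)&\ge\Pb(T)g(T)+k(T)(W-T)\\
&\ge\Pb(T)g(T)+k(a)(W-T).
\end{align*}
The first line is the tangent bound for $g$ at $T$. The second holds because either $a\le T\le W$ or $W\le T\le a$, so that $(k(T)-k(a))(W-T)\ge0$. Take expectations. The left side gives $\E[(1-S)g(W)]$, and $\E[W-T]=0$.
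\end{proof}

For a standard normal variable $\eta$, define the hazard rate and the mean excess by
\[
h(x)=\frac{\phi(x)}{\Pb(x)}=\E[\eta\mid\eta>x],\qquad m(x)=h(x)-x=\E[\eta-x\mid\eta>x]>0 .
\]

\begin{lem}[Sampford, 1953]\label{normal}
The function $h$ is increasing, and $m$ is decreasing and convex.
\end{lem}

\begin{proof}
Differentiation gives $h'=hm>0$. Since $\E[\eta^2\mid\eta>x]=1+xh(x)$, we have
\[
m'=hm-1=-\operatorname{Var}(\eta\mid\eta>x)\in(-1,0).
\]
Next, $m''=(hm)'=hq$, where $q=m^2+m'>-1$. Hence
\[
(\Pb q)'=\Pb\,(2mm'+m''-hq)=2\Pb mm'<0 .
\]
So $\Pb q$ is decreasing and exceeds $-\Pb$, which tends to zero at $+\infty$. It follows that $q\ge0$, and therefore $m''\ge0$.
\end{proof}

\subsection{Proof of Robustness to Endogeneity}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Revealed preference.} Take $g=m$. By Lemma \ref{normal}, $g$ is convex and $\Pb\cdot(-m')$ is a product of positive nonincreasing functions, so $k=\Pb m'$ is nondecreasing. Also $\Pb(t)m(t)=\E\max(\eta-t,0)\ge-t$ for every $t$. By Lemma \ref{tangent}, the left side of (\ref{rp1}) is
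\[
\E[W+(1-S)m(W)]\ge\E[W+\Pb(T)m(T)]\ge\E[W-T]=0 .
\]

\emph{Odds.} Take $g=1/\Pb$. Both $g'=h/\Pb$ and $k=h$ are increasing. By Lemma \ref{tangent}, the left side of (\ref{ob1}) is
\[
\E[(1-S)/\Pb(W)]-1\ge\E[\Pb(T)/\Pb(T)]-1=0 .
\]

\emph{Symmetry.} Replacing $(S,W,T,a)$ by $(1-S,-W,-T,-a)$ preserves (\ref{facts}). It turns (\ref{rp1}) into (\ref{rp2}) and (\ref{ob1}) into (\ref{ob2}).
\end{proof}

\section{Examples}\label{examples}

Harris reports a simulation with $\rho=-1/2$ in which the estimated bounds miss the true scale. An exact example is available for every excluded value of $\rho$.

\begin{prop}
If $\rho\notin[0,1]$, each of (\ref{rp1})--(\ref{ob2}) fails in some model satisfying (\ref{system}).
\end{prop}

\begin{proof}
Choose a two-valued variable $v$ with mean zero such that $v<1$ always and $p=\Pr((1-\rho)v>1)>0$. For $\rho<0$, use the values $\pm b$ with $1/(1-\rho)<b<1$. For $\rho>1$, use the values $1/2$ and $2/(1-\rho)$. Let $z$ be a fair zero-one variable, with $z,v,\xi$ independent. For $c>0$, set
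\[
X=1,\quad Z=(1,z),\quad u=-cv,\quad \Price=z+u,\quad \theta=-c,\quad\sigma=1 .
\]
Given $z=0$, we have $W=c(v-1)$ and $T=c((1-\rho)v-1)$. As $c\to\infty$, $W\to-\infty$ at both values of $v$, while $T\to+\infty$ with probability $p$. The left side of (\ref{rp1}) is $\E[\Phi(T)W+\Pb(T)h(W)]$, which tends to $-\infty$. The left side of (\ref{ob1}) is $\E[\Pb(T)/\Pb(W)]-1$, whose upper limit is at most $-p$. Both are negative for large $c$. Reversing the signs of $\theta$ and $u$ gives the same conclusion for (\ref{rp2}) and (\ref{ob2}).
\end{proof}

\section{Conclusions}\label{conclusions}

All four inequalities follow from one feature of the model: the true index is the observed index moved part or all of the way toward its conditional mean. The proof uses only (\ref{facts}), so this shrinkage may also be nonlinear, as long as it preserves the mean. For the odds-based pair, the proof needs only that $\phi/\Pb$ increases and $\phi/\Phi$ decreases. It therefore applies to the logit model as well.

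\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Dickstein, M. J., J. Jeon, and E. Morales (2025): ``Patient Costs and Physicians' Information,'' NBER Working Paper 32014, revised version.
\item Dickstein, M. J., and E. Morales (2013): ``Accounting for Expectational and Structural Error in Binary Choice Problems: A Moment Inequality Approach,'' NBER Working Paper 19486.
\item Dickstein, M. J., and E. Morales (2018): ``What Do Exporters Know?,'' \emph{Quarterly Journal of Economics}, 133(4), 1753--1801.
\item Harris, C. (2021): ``Identifying and Estimating Perceived Returns to Binary Investments,'' arXiv:2101.10941.
\item Newey, W. K., and D. McFadden (1994): ``Large Sample Estimation and Hypothesis Testing,'' in \emph{Handbook of Econometrics}, vol.~4, 2111--2245.
\item Pakes, A. (2010): ``Alternative Models for Moment Inequalities,'' \emph{Econometrica}, 78(6), 1783--1822.
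\item Porcher, C., E. Morales, and T. Fujiwara (2025): ``Measuring Information Frictions in Migration Decisions: A Revealed-Preference Approach,'' working paper; earlier version, NBER Working Paper 32413.
\item Rivers, D., and Q. H. Vuong (1988): ``Limited Information Estimators and Exogeneity Tests for Simultaneous Probit Models,'' \emph{Journal of Econometrics}, 39(3), 347--366.
\item Rockafellar, R. T. (1970): \emph{Convex Analysis}. Princeton University Press.
\item Sampford, M. R. (1953): ``Some Inequalities on Mill's Ratio and Related Functions,'' \emph{Annals of Mathematical Statistics}, 24, 130--132.
\end{list}

\section*{Appendix A: Control Function Estimation}

The estimator is that of Rivers and Vuong (1988). It obtains $\hat\delta$ by least squares, runs a probit of $S$ on $(X,\Price,\Price-Z\hat\delta)$, and reads the coefficients $\hat\kappa$ as estimates of $\kappa_0=(\theta',-1,\rho)'/\sigma$. The consistency proof is the standard concavity argument of Newey and McFadden (1994, Theorem 2.7).

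\begin{prop}
Suppose that (\ref{system}) holds for some real $\rho$ and that observations are i.i.d. Suppose also that $D=(Z,\Price)$ has a finite, nonsingular second moment matrix, and that $\delta$ is nonzero on some instrument excluded from $X$. Then $(\theta,\rho,\sigma)$ is identified and consistently estimated, and hence so is the law $\mathcal N(X\theta-\Price+u\rho,\sigma^2)$ of $\widetilde\pi$ given $D$.
\end{prop}

\begin{proof}
Least squares identifies $\delta$, and $\hat\delta\to\delta$ almost surely. Write $(X,\Price,\Price-Zd)=DA(d)$, where the matrix $A(d)$ is affine in $d$. The excluded instrument gives $A(\delta)$ full column rank. By (\ref{system}), $\Pr(S=1\mid D)=\Phi(Db_0)$ with $b_0=A(\delta)\kappa_0$. Nonsingularity identifies $b_0$, and hence $\kappa_0$. The price entry of $\kappa_0$ gives $\sigma$, and the other entries then give $\theta$ and $\rho$.

Let $Q_n(b)$ be the average probit log-likelihood with index $Db$, which is concave in $b$. Its expectation $Q$ is finite, since $|\log\Phi(x)|\le C(1+x^2)$. By the information inequality, $b_0$ is the unique maximizer of $Q$. Finite concave functions that converge on a dense subset of Euclidean space converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). The strong law thus gives $Q_n\to Q$ uniformly on compact sets, almost surely.

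Put $b_n=A(\hat\delta)\kappa_0$, so that $b_n\to b_0$, and fix a ball centered at $b_0$. For large $n$, $b_n$ is inside the ball and $Q_n(b_n)$ exceeds the maximum of $Q_n$ on its boundary. By concavity, $Q_n(b_n)$ then exceeds every value of $Q_n$ outside the ball. The second stage maximizes $Q_n$ over the column space of $A(\hat\delta)$, which contains $b_n$. So a maximizer exists, and every maximizer is in the ball. Hence $A(\hat\delta)\hat\kappa\to A(\delta)\kappa_0$, and full column rank gives $\hat\kappa\to\kappa_0$.
\end{proof}

\end{document}
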